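# Optimal estimation of serial correlation with dynamic backgrounds and unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A changing background can imitate serial correlation. We study the estimation of autoregressive coefficients from $T$ observations when the intercept makes up to $s$ changes of size at most $\delta_0$, at arbitrary times, and the noise has an unknown sub-Gaussian law. The error bound of Wei, Xie and Rahnev for this problem is small only when $s^{3/2}\delta_0$ is small. We construct an estimator from the symmetry of differenced innovations. It remains consistent when a small constant fraction of the time points are change points, even if the changes are polynomially large. For $s\asymp T^{\vartheta}$ with any $0<\vartheta<1$, we determine the minimax rate up to constants, including its dependence on $\delta_0$. For changes of the order of the noise level, the rate is $T^{-1/2}+(s/T)(\log\log T)/(\log T)^{3/2}$. We also sharpen the earlier bound for the full coefficient vector, to a form that is optimal for $\delta_0\le1$.

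## 1 Introduction

Reaction times and similar behavioural series depend on their recent past, and they also drift with learning, fatigue and attention. The dependence is usually the object of study, and the drift is a nuisance about which little is known. Wei, Xie and Rahnev (2021) describe such data by the model

$$x_t=f_t+\sum_{j=1}^p\alpha_jx_{t-j}+\varepsilon_t,\qquad t=1,\dots,T. \tag{1}$$

The noise is i.i.d. and sub-Gaussian, the history $x_{1-p},\dots,x_0$ is given, and the background $f_t$ is deterministic. At most $s$ of the changes $\Delta_t=f_t-f_{t-1}$ are non-zero, and $|\Delta_t|\le\delta_0$.

Let $\mu=f_1$ and $\beta=(\alpha,\mu,\Delta_2,\dots,\Delta_T)$. Their main theorem concerns least squares with a total variation budget $\delta$. For $p=1$ it states that, with high probability,

$$\|\hat\beta-\beta\|_2\le\min\{C\sqrt s\max(s\delta_0,\delta),\,2\delta_s\}+\delta+\sqrt s\,\delta_0, \tag{2}$$

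where $\delta_s$ is the radius of a ball known to contain $(\alpha_1,\mu)$. The first term is the guarantee for $(\alpha_1,\mu)$. It does not decrease with $T$, and it is small only if $s^{3/2}\delta_0$ is small.

This paper determines how well $\alpha$ can be estimated in model (1), for any fixed $p$ and without any spacing between changes. We use different estimators from theirs and obtain three results.

1. If $s\le c_0T$ for a small constant $c_0$, the error is at most of order $T^{-1/2}+s/\{T\log(e+s^2/T)\}$. The changes may be polynomially large, and the noise law may be unknown, asymmetric or discrete.
2. If $s\asymp T^\vartheta$ with $0<\vartheta<1$, we give upper and lower bounds that agree up to constants for all $\delta_0$ up to a power of $T$.
3. For the full vector $\beta$, we replace $s^{3/2}\delta_0$ in (2) by $\min(s\delta_0,\delta_0^{1/3})$ at fixed confidence and remove $\delta$. Together with a necessary $T^{-1/2}$ term, this bound is optimal for $\delta_0\le1$.

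After a review of related work, Section 2 defines the estimators. Section 3 gives the bounds for $\alpha$, Section 4 treats $\beta$, and Section 5 lists what remains open. The proofs are in the appendices.

### 1.1 Related work

Differencing is the usual way to estimate dependence without fitting the mean. See Hall and Van Keilegom (2003) for smooth trends, and Chakar et al. (2017) and Tecuapetla-Gómez and Munk (2017) for means with jumps. Gallagher et al. (2021) apply Yule–Walker equations to a differenced AR($p$) series. Their root-$T$ argument covers $o(\sqrt T)$ mean shifts of bounded size. Proposition 2 below is a non-asymptotic version of that argument, and we claim no novelty for it. Its bias term $s\delta_0^2/T$ does not vanish when $s\asymp T$ and $\delta_0\asymp1$. Liu et al. (2025) allow frequent shifts in a test for autocorrelation, but need a minimum segment length.

The closest minimax results concern the noise variance of independent observations with an $s$-sparse mean. For Gaussian noise, Comminges et al. (2021) obtain the rate $T^{-1/2}+s/\{T\log(e+s^2/T)\}$, and Kotekal and Gao (2024) extend it to all $s<T/2$. For an unknown sub-Gaussian law, Comminges et al. show that the rate worsens to $T^{-1/2}+(s/T)\log(eT/s)$. Our first result shows that autoregressive coefficients do not suffer this loss.

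We take the use of the empirical characteristic function from these papers and from Cai and Jin (2010). Kotekal and Gao also optimize its modulus over frequencies and fit the nuisance shifts in the frequency domain. Our use of conditional symmetry is related to the characterization theorem of Heyde (1970). The lower bound uses moment matching by duality (Lepski, Nemirovski and Spokoiny, 1999) and a perturbation of Lévy measures in the spirit of Jacod and Reiss (2014).

## 2 Proposed method

For $a\in\mathbb R^p$ put $A_a(z)=1-\sum_ja_jz^j$, and write $A=A_\alpha$. Fix $\rho\in(0,1)$. Let $\mathcal A$ be the compact set of $a$ for which $A_a$ has no zero in $|z|<1/\rho$. Let $\mathcal B$ be the set of change vectors with at most $s$ non-zero entries, each at most $\delta_0$ in modulus. Given a failure probability $\gamma$, set

$$\lambda=\log(1/\gamma),\qquad n=T/\lambda,\qquad \kappa=s/T,\qquad L=\log(e+n\kappa^2).$$

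For a power series $w$, we write $[w]_j$ for a coefficient, $[w]_{\le k}$ for the truncation at degree $k$, and $\|w\|_1$ for the sum of the absolute coefficients. The backshift operator is $B$, and $\operatorname{av}$ denotes the average over $T/2<t\le T$.

### 2.1 Sign-reversal estimation

Let $y_t=x_t-x_{t-1}$, so that $A(B)y_t=\Delta_t+\varepsilon_t-\varepsilon_{t-1}$. When $\Delta_t=0$, this residual is symmetric and independent of $y_{t-2},y_{t-3},\dots$, whatever the noise law. We look for coefficients whose residuals have this property.

Fix an integer $k\ge p+3$. Let $\mathcal W$ be the set of polynomials of degree at most $k+p$ with coefficients in $[-R_0,R_0]$, where $R_0=\{4/(1-\rho)\}^pL$. For $w\in\mathcal W$ define

$$\hat F(w)=\operatorname{av}e^{\mathrm i\,w(B)y_t},\qquad \hat H(w)=-\log\max\Big\{e^{-L/4},\ \max_{w'\in\mathcal W:\,[w']_{\le k}=[w]_{\le k}}|\hat F(w')|\Big\}.$$

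The inner maximum deals with large changes. One change affects many later values of $w(B)y_t$ unless $w$ is a multiple of $A$, and any first $k+1$ coefficients can be completed to such a multiple.

The *sign-reversal estimator* $\tilde\alpha$ minimizes

$$D(a)=\max_{u,q}\big|\hat H\{(q+u)A_a\}-\hat H\{(q-u)A_a\}\big| \tag{3}$$

over $\mathcal A$. The maximum is over real $u$ and real polynomials $q=\sum_{j=2}^{k-1}q_jz^j$ with $|u|+\|q\|_1\le L$.

### 2.2 Refinements for small changes

For very small changes we use an instrumental variable estimator of the type of Anderson and Hsiao (1981):

$$\check\alpha\in\arg\min_{a\in\mathcal A}\ \max_{2\le i\le p+1}\big|\operatorname{av}\{y_{t-i}\,A_a(B)y_t\}\big|.$$

For intermediate changes we also fit the background. For $\Delta'\in\mathcal B$, with $\Delta'_t=0$ for $t\le1$, let

$$M_{a,\Delta'}(w)=\operatorname{av}\exp\{\mathrm i\,w(B)A_a(B)^{-1}\Delta'_t\}.$$

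The *refined estimator* $\bar\alpha$ is the first component of a minimizer of

$$\max_{w_\pm}\Big|\,|\hat F(w_+)M_{a,\Delta'}(w_-)|^2-|\hat F(w_-)M_{a,\Delta'}(w_+)|^2\Big| \tag{4}$$

over $(a,\Delta')\in\mathcal A\times\mathcal B$ with $\|a-\tilde\alpha\|_2\le\kappa$. The maximum is over pairs $w_\pm=w_0\pm uA_a$ in $\mathcal W$ with $u$ real and $w_0$ divisible by $z^2$.

### 2.3 Hyperparameter choice

The integer $k$ is a constant, chosen in the proof of Proposition 1. The estimator $\check\alpha$ needs no tuning. The estimator $\tilde\alpha$ uses $s$ only through $L$, and Remark 1 removes this dependence. The estimator $\bar\alpha$ uses both $s$ and $\delta_0$. Its purpose is to identify the optimal rate, and we do not claim that it can be computed efficiently.

## 3 Non-asymptotic bounds for AR($p$) sequences

### 3.1 Main insight: recoverable region

For $L\ge1$ and $\delta>0$ define

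$$\bar\delta=\min(\delta,\sqrt L),\qquad m_L(\delta)=1+\frac{L}{\log(eL/\bar\delta^2)},\qquad r_L(\delta)=\frac{\bar\delta\,\min(\bar\delta,L^{-1/2})}{m_L(\delta)}. \tag{5}$$

We have $m_L\le2L$ and $r_L(\delta)\le2\min(\delta^2,1/L)$. Changing $L$ or $\delta$ by a constant factor changes $r_L(\delta)$ by at most a constant factor.

For $s\asymp T^\vartheta$ with $0<\vartheta<1$, the minimax error is of order $n^{-1/2}+\kappa\,r_{\log T}(\delta_0)$. Three cases illustrate the second term.

| Size of the changes | Order of $r_{\log T}(\delta_0)$ |
|---|---|
| $\delta_0\le T^{-c}$ | $\delta_0^2$ |
| $\delta_0\asymp1$ | $(\log\log T)/(\log T)^{3/2}$ |
| $\delta_0\ge\sqrt{\log T}$ | $1/\log T$ |

Call $(s,\delta_0)$ recoverable to accuracy $\epsilon$ if $\alpha$ can be estimated within $\epsilon$ with probability $1-\gamma$. For small $\epsilon$, bound (2) certifies this only when $s^{3/2}\delta_0\lesssim\epsilon$. By Theorem 1, for fixed $\epsilon$ and large $T$ the recoverable region contains every $s\le c_0T$, with $\delta_0$ as large as a power of $T$.

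### 3.2 Preliminaries

Fix $K\ge3$. Let $\mathcal P$ be the set of laws with

$$E\varepsilon=0,\qquad \sigma^2=E\varepsilon^2\ge K^{-2},\qquad E\exp(\varepsilon^2/K^2)\le2.$$

The class $\Theta(s,\delta_0)$ consists of the models (1) with $\alpha\in\mathcal A$, $\Delta\in\mathcal B$, noise law in $\mathcal P$, and $|\mu|,|x_{1-p}|,\dots,|x_0|\le K$.

Throughout, $1\le s\le T-1$, $0<\delta_0\le T^K$, $T^{-K}\le\gamma\le1/8$ and $T\ge T_0$. The positive constants $c,c_0,C,T_0$ depend only on $(p,\rho,K)$, and also on $\zeta$ in statements that involve a fixed $\zeta>0$.

### 3.3 Upper bound

**Theorem 1 (Upper bound on $\ell_2$ estimation error).** *There is an estimator $\hat\alpha$ such that, for every model in $\Theta(s,\delta_0)$, with probability at least $1-\gamma/2$,*

$$\|\hat\alpha-\alpha\|_2\le Cn^{-1/2}+C\kappa\times\begin{cases}\min(\delta_0^2,1)&\text{for all } s,\\ \min(\delta_0^2,1/L)&\text{if } s\le c_0T,\\ r_L(\delta_0)&\text{if } s\le T^{1-\zeta}.\end{cases}$$

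### 3.4 Lower bound

**Theorem 2 (Lower bound on $\ell_2$ estimation error).** *Let $\delta_*=\delta_0\log(eT/s)/\log T$. Every estimator $\hat\alpha$ satisfies*

$$\sup_{\Theta(s,\delta_0)}\mathrm{pr}\Big[\|\hat\alpha-\alpha\|_2\ge c\{n^{-1/2}+\kappa\,r_{\log T}(\delta_*)\}\Big]>\gamma.$$

*This remains true if the noise law is revealed to the estimator.*

**Corollary 1.** *The minimax error at confidence $1-\gamma$ is of exact order $n^{-1/2}+\kappa\,r_{\log T}(\delta_0)$ in each of the following cases:*

- *(a) $s\min(\delta_0^2,1)=O(\sqrt{T\lambda})$;*
- *(b) $T^{1/2+\zeta}\le s\le T^{1-\zeta}$;*
- *(c) $T^{1/2+\zeta}\le s\le c_0T$ and $\delta_0\ge(\log T)^{3/2}$.*

*In every other case the two theorems agree within a factor $C(\log T)^3$.*

Indeed, in case (a) the term $n^{-1/2}$ dominates. In cases (b) and (c) we have $L\asymp\log T$, with $\delta_*\asymp\delta_0$ in (b) and $\delta_*\ge\sqrt{\log T}$ in (c). The last assertion follows from $r_L(\delta)\ge\min(\delta^2,1/L)/(2L)$ and $\delta_*\ge\delta_0/\log T$.

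### 3.5 Proof outline

Theorem 1 combines one bound for each estimator.

**Proposition 1.** *For a suitable constant $k$ and all $s\le c_0T$, with probability at least $1-\gamma e^{-L}/2$,*
$$\|\tilde\alpha-\alpha\|_2\le C(n^{-1/2}+\kappa/L).$$

Let $\phi$ be the characteristic function of the noise. We show that if a wrong coefficient has a small contrast (3), then $-\log|\phi|$ must grow slowly. Comparing this with its actual growth bounds the error.

**Remark 1.** Lepski's (1991) method makes Proposition 1 adaptive to $s\le c_0T/2$. Compute $\tilde\alpha$ for each $s_j=2^j\lceil\sqrt{T\lambda}\rceil\le c_0T$, $j\ge0$, and surround it by a ball whose radius is the corresponding bound. The values $e^{-L}$ for these $s_j$ sum to less than one. So with probability $1-\gamma/2$, all balls with $s_j\ge s$ contain $\alpha$. Take the smallest $j$ such that the balls with index at least $j$ intersect, and return a common point. Its error is at most twice the radius for the first $s_j\ge s$.

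**Proposition 2.** *If $\delta_0\le1$, then $\|\check\alpha-\alpha\|_2\le C(n^{-1/2}+\kappa\delta_0^2)$ with probability at least $1-\gamma/2$.*

**Proposition 3.** *There is a constant $m_0$ such that if $s\le T^{1-\zeta}$, $\delta_0\le\sqrt L$ and $m_L(\delta_0)\ge m_0$, then $\|\bar\alpha-\alpha\|_2\le C\kappa\,r_L(\delta_0)$ with probability at least $1-\gamma/2$.*

The proof of Proposition 3 has two cases. If $\phi$ has a complex zero of modulus at most $c\sqrt L$, a contour integral shows that the error is exponentially small in $L$. Otherwise $\log\phi$ is nearly quadratic on a disc of that order. An error $h$ then produces an asymmetry of size $huv$ at frequencies $(u,v)$, while the background produces at most $\kappa\min(1,\delta_0v)$. We take $v\asymp\sqrt L$ and reach $u\asymp m_L(\delta_0)/\delta_0$ by analytic continuation.

Theorem 2 rests on the following statement, which says that rare bounded shifts can hide a linear dependence between two noise variables.

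**Proposition 4.** *Let $T^{-1/2}\le\delta\le\sqrt{\log T}$ and $\delta_1=\min\{\delta,(2000\log T)^{-1/2}\}$. Let $P_*$ be the compound Poisson law with intensity $\Lambda=3/\delta_1^2$ and jumps uniform on $[-\delta_1,\delta_1]$. For each $\tau\in(0,1/2]$ there are compound Poisson vectors $V^+,V^-$, with jumps in $[-\delta,\delta]^2$ and intensity at most $C\tau/r_{\log T}(\delta)$, such that*

$$(\varepsilon,\varepsilon')+V^+\qquad\text{and}\qquad(\varepsilon,\varepsilon'+\tau\varepsilon)+V^-$$

*are within $T^{-3}$ in total variation. Here $\varepsilon,\varepsilon'\sim P_*$, and $\varepsilon,\varepsilon',V^\pm$ are independent.*

## 4 Extension to the full coefficient vector

Choose $J\in\{1,\dots,T\}$ to minimize $d_J=\min(J,s)\delta_0+\sqrt{\lambda/J}$. Let $\hat\mu$ be the projection of $J^{-1}\sum_{t=1}^JA_{\hat\alpha}(B)x_t$ onto $[-K,K]$, and put $\hat\beta=(\hat\alpha,\hat\mu,0,\dots,0)$.

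**Theorem 3.** *For every model in $\Theta(s,\delta_0)$, with probability at least $1-\gamma$,*

$$\|\hat\beta-\beta\|_2\le Cn^{-1/2}+C\min\{s\delta_0,(\lambda\delta_0)^{1/3},1\}+\sqrt s\,\delta_0. \tag{6}$$

*If $\delta_0\le1$, every estimator has error at least $c$ times the right side, with probability greater than $\gamma$, for some model in the class.*

Apart from the sampling term $n^{-1/2}$, bound (6) is at most a constant times (2) when $\delta_s$ is of constant order. The sampling term cannot be removed. Wei, Xie and Rahnev have a term $(\log T)^{3/2}T^{-1/2}$ in their Proposition 1, which they absorb for large $T$.

Theorem 3 also shows that for $\delta_0\le1$, estimating the individual changes by zero is rate-optimal. The joint loss therefore hides the much higher accuracy attainable for $\alpha$.

## 5 Summary

Serial correlation can be estimated consistently under a constant fraction of background changes, without knowledge of the noise law. We have found the optimal rate whenever the number of changes is of order $T^\vartheta$ with $0<\vartheta<1$.

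Logarithmic gaps remain when $s=T^{1/2+o(1)}$ or $s=T^{1-o(1)}$, outside cases (a) and (c) of Corollary 1. We have not determined the largest admissible $c_0$, and we have not studied the estimators numerically.

## A Background knowledge

**(F1) Concentration.** Consider independent variables with laws in $\mathcal P$. A real function that is $l_j$-Lipschitz in the $j$th variable is, after centring, sub-Gaussian with variance proxy $C\sum l_j^2$ (Kontorovich, 2014). A quadratic form with matrix $Q$ is within $C(\|Q\|_F\sqrt x+\|Q\|_{\rm op}x)$ of its mean with probability at least $1-2e^{-x}$ (Rudelson and Vershynin, 2013).

**(F2) Bernstein's polynomial inequalities.** Suppose $\deg Q\le d$ and $|Q|\le1$ on $[-1,1]$. Then $|Q'(0)|\le d$, and $|Q(z)|\le(3x)^d$ for $x\ge1$ and complex $|z|\le x$.

**(F3) Entire functions.** Let $\psi$ be entire, with $\psi(0)=1$ and $|\psi(z)|\le e^{C|z|^2}$, and let $R>0$. If $\psi$ has no zero in $|z|\le R$, then $|[\log\psi]_j|\le2CR^{2-j}$ (Borel–Carathéodory). With or without zeros, there is $R'\in(R,2R)$ such that $|\psi|\ge e^{-C'R^2}$ on $|z|=R'$, where $C'$ depends only on $C$ (Levin, 1964, Chapter I, Theorem 11).

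**(F4) Log-concavity.** A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5).

**(F5) Testing.** Any test between two laws has maximal error probability at least $\max\{e^{-\mathrm{KL}}/4,(1-\mathrm{TV})/2\}$ (Tsybakov, 2009, Theorem 2.2). Since $\gamma\le1/8$, this exceeds $\gamma$ whenever $\mathrm{KL}\le\lambda/4$.

## B Proofs

### B.1 Proof of Theorem 1

For the second bound, use $\check\alpha$ if $\delta_0^2\le1/L$ and $\tilde\alpha$ otherwise. This also gives the first bound when $s\le c_0T$. When $s>c_0T$, the first bound follows from Proposition 2 if $\delta_0\le1$, and from the boundedness of $\mathcal A$ if $\delta_0>1$.

For the third bound, use $\bar\alpha$ when Proposition 3 applies. Otherwise $\delta_0>\sqrt L$ or $m_L(\delta_0)<m_0$. In both cases $r_L(\delta_0)\ge c\min(\delta_0^2,1/L)$, so the second bound suffices. ∎

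To prove the propositions we fix some notation and state four lemmas. Put

$$\rho_1=(1+\rho)/2,\qquad \xi=e^{L/2}n^{-1/2}=(\kappa^2+e/n)^{1/2},\qquad \ell=-\log|\phi|.$$

The function $\ell$ is even and continuous, with values in $[0,\infty]$. Extend the noise to an i.i.d. sequence on $\mathbb Z$, set $\Delta_t=0$ for $t\le1$, and let

$$g_t=A(B)^{-1}\Delta_t,\qquad Z_t=(1-B)A(B)^{-1}\varepsilon_t,\qquad M=M_{\alpha,\Delta},$$

$$\Phi(w)=Ee^{\mathrm i\,w(B)Z_t}=\prod_{j\ge0}\phi\big([(1-z)w/A]_j\big).$$

Cauchy's estimate on $|z|=1/\rho_1$ gives $|[1/A_a]_j|\le C\rho_1^j$ uniformly on $\mathcal A$. Hence $|g_t|\le C\delta_0$ and $\sum_t|g_t|\le Cs\delta_0$.

For $a\in\mathcal A$ write $h=\|a-\alpha\|_2$, $G=A_a/A$ and $b_j=[(1-z)G]_j$.

**Lemma 1.** *We have $b_0=1$, $|b_1|\le C$, and $|[G]_j|+|[1/G]_j|+|b_{j+1}|\le Ch\rho_1^j$ for $j\ge1$. Moreover, $|b_i-b_{i+1}|\ge ch$ for some $i\in\{2,\dots,p+1\}$.*

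**Lemma 2.** *With probability at least $1-\gamma e^{-L}/2$,*
$$\sup_{\mathcal W}|\hat F-M\Phi|\le\eta:=C_k\,\xi e^{-L/3}.$$
*Here and below, $C_k$ may also depend on $k$.*

**Lemma 3.** *Suppose that the event of Lemma 2 holds and $\kappa\le1/(8k+8)$. For a real polynomial $q$ with $\deg q\le k$ and $\|q\|_1\le L$, put $\Sigma(q)=\sum_{j=0}^k\ell([(1-z)qG]_j)$. Then*
$$-C_k\xi\le\hat H(qA_a)-\min\{\Sigma(q),L/4\}\le\ell([qG]_k)+C_k\xi.$$

**Lemma 4.** *Let $0<u_0\le u_1$. Let $f$ be analytic on $|u|\le6u_1$, with $|f|\le\eta_1$ there and $|f|\le\eta_0$ on $[-u_0,u_0]$. For every integer $j\ge0$,*
$$\sup_{|u|\le u_1}|f(u)|\le(3u_1/u_0)^j\eta_0+2^{-j}\eta_1.$$
*If $u_0=u_1$, the supremum is at most $4\eta_0^{1/3}\eta_1^{2/3}$.*

#### Proof of Proposition 1

Work on the event of Lemma 2. Until $k$ is fixed in Step 2, only the constants $C_k$ depend on it.

For $a=\alpha$ we have $G=1$. For $u,q$ as in (3), $[q\pm u]_k=0$, and $\Sigma(q+u)=\Sigma(q-u)$ because $\ell$ is even. Lemma 3 therefore gives $D(\tilde\alpha)\le D(\alpha)\le C_k\xi$. From now on let $a=\tilde\alpha$, assume $h>0$, and take $i$ from Lemma 1.

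Uniformly over $\mathcal P$, $|\phi(v)|^2=1-\sigma^2v^2+O(v^4)$. Fix a small $c_1$, and then a constant $v_0\in(0,c_1]$ such that

$$cv^2\le\ell(v)\le Cv^2\le1/40\qquad(|v|\le v_0).$$

Let $U$ be the largest number in $[v_0,c_1L]$ such that $\ell\le L/40$ on $[0,U]$. Either $U=c_1L$ or $\ell(U)=L/40$.

*Step 1: a growth inequality.* Let $c_2$ be a small constant. Suppose that $v_0\le x\le U$, $0<u\le c_2\min(U,1/h)$ and $\rho_1^khx\le c_2$. We claim that

$$\ell(x)\le Ch^2u^2+\frac{Cx}{hu}\big\{C_k\xi+\rho_1^{2k}h^2(u^2+x^2)\big\}. \tag{7}$$

Put

$$\theta=u|b_i-b_{i+1}|,\qquad\chi=u|b_i+b_{i+1}|/2,\qquad S(y)=\ell(y+\chi)+\ell(y-\chi).$$

Then $\theta\ge chu$ and $\theta+\chi\le Chu\le v_0/2$.

For $\theta/2\le v\le x-\chi-\theta/2$, take $q=[vz^i/G]_{\le k-1}$. This is allowed in (3), because $u+\|q\|_1\le CU\le L$ for small $c_1$. We have

$$qG=vz^i+\epsilon_kz^k+O(z^{k+1}),\qquad\epsilon_k=-v[1/G]_{k-i},\qquad|\epsilon_k|\le C\rho_1^khx.$$

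So for $j\le k$,

$$[(1-z)(q\pm u)G]_j=\pm ub_j+v1_{\{j=i\}}-v1_{\{j=i+1\}}+\epsilon_k1_{\{j=k\}}.$$

The four values with $j\in\{0,1,i,i+1\}$ lie in $[-U,U]$. The other terms of $\Sigma(q\pm u)$ sum to at most $Cc_2^2\le1/10$. Hence $\Sigma(q\pm u)\le L/5$, and the truncation at $L/4$ in Lemma 3 is inactive.

In $\Sigma(q+u)-\Sigma(q-u)$, all terms with $j\notin\{i,i+1,k\}$ cancel by evenness. The terms $j=i,i+1$ together equal $\pm\{S(v+\theta/2)-S(v-\theta/2)\}$. The terms $j=k$ and the quantities $\ell([(q\pm u)G]_k)$ are at most $C\rho_1^{2k}h^2(u^2+x^2)$. By Lemma 3 and $D(a)\le C_k\xi$,

$$|S(v+\theta/2)-S(v-\theta/2)|\le C_k\xi+C\rho_1^{2k}h^2(u^2+x^2).$$

Descend from $x-\chi$ in steps of length $\theta$ to a point of $[0,\theta)$. This takes at most $x/\theta$ steps, and $S\le Ch^2u^2$ at the last point. Since $\ell\ge0$, we have $\ell(x)\le S(x-\chi)$. This proves (7).

*Step 2: choice of $k$.* Apply (7) with $x=v_0$ and $u=c_3\min(U,1/h)$, where $c_3\le c_2$. We have $h\le C$, $hu\le c_3$ and $u\ge cc_3$. Provided $\rho_1^khv_0\le c_2$, we obtain

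$$c\le Cc_3+C\rho_1^{2k}/c_3+C_k\xi/(hu).$$

Choose $c_3$ small and then $k$ large, so that the proviso holds and the first two terms total at most $c/2$. With $k$ now fixed, $\min(hU,1)\le C\xi$. Taking $c_0$ small and $T_0$ large makes $\xi$ as small as needed. Hence $hU\le C\xi\le c_2$.

*Step 3: conclusion.* If $U=c_1L$, Step 2 gives $h\le C\xi/L$. Otherwise apply (7) with $x=U$ and $u=c_2U$. This gives $L/40\le C\xi^2+C\xi/h$, so again $h\le C\xi/L$. Finally, $\xi/L\le\kappa/L+2n^{-1/2}$. ∎

#### Proof of Proposition 2

As shown at the start of the proof of Lemma 2, we may replace $y_t$ by $g_t+Z_t$. Expand $\operatorname{av}(y_{t-i}y_{t-j})$ for $0\le i,j\le p+1$. The term quadratic in $g$ is at most $C\kappa\delta_0^2$. The cross terms are sub-Gaussian with variance proxy $C/T$. The term quadratic in $Z$ is a quadratic form in the noise, with operator norm at most $C/T$ and Frobenius norm at most $C/\sqrt T$.

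By (F1), with probability $1-\gamma/2$ the averages defining $\check\alpha$ are within $C(n^{-1/2}+\kappa\delta_0^2)$, uniformly in $a$, of

$$\mathcal C_i(a)=E\{Z_{t-i}A_a(B)Z_t\}=\sum_{j=1}^p(\alpha_j-a_j)E(Z_{t-i}Z_{t-j}),\qquad i\ge2.$$

The autocovariances of $Z$ obey the autoregressive recursion at lags two and higher. Hence $\mathcal C_i=\sum_j\alpha_j\mathcal C_{i-j}$ for $i\ge p+2$. If $\mathcal C_2=\dots=\mathcal C_{p+1}=0$, it follows that $\mathcal C_i=0$ for all $i\ge2$. Then

$$\sigma^2(b_i-b_{i+1})=E\{A(B)Z_{t-i}\cdot A_a(B)Z_t\}=0\qquad(i\ge2),$$

and Lemma 1 gives $a=\alpha$.

Thus the linear map $a-\alpha\mapsto\sigma^{-2}(\mathcal C_2,\dots,\mathcal C_{p+1})$ is injective. It depends continuously on $\alpha\in\mathcal A$, so compactness gives $\max_{2\le i\le p+1}|\mathcal C_i(a)|\ge ch$. Comparing the criterion at $\check\alpha$ and at $\alpha$ finishes the proof. ∎

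#### Proof of Proposition 3

Write $m=m_L(\delta_0)$ and $R=c_4\sqrt L$. The small constant $c_4$ is chosen first, and $m_0$ is chosen last. Since $L\ge m-1\ge m_0-1$, and by (5), we may assume that

$$R\ge1,\qquad\xi\le2\kappa,\qquad\delta_0\ge e^{-L/100}.$$

Work on the event of Lemma 2. The proof of Proposition 1 gives $\|\tilde\alpha-\alpha\|_2\le C\xi/L\le\kappa$, so $(\alpha,\Delta)$ is feasible in (4). For this pair $|\Phi(w_+)|=|\Phi(w_-)|$, so the criterion is at most $4\eta$. Let $(a,\Delta')$ be the minimizer. Then $h\le2\kappa\le1/L$.

Take $i$ from Lemma 1 and $w_\pm=vz^iA\pm uA_a$. The function $\psi(z)=\phi(z)\phi(-z)$ is even and entire, and $|\psi(z)|\le e^{C|z|^2}$. Define

$$X(u,v)=|M(w_+)M_{a,\Delta'}(w_-)|^2,\qquad\Omega(u)=\prod_{j\ne i,i+1}\psi(ub_j),$$

$$\Pi(u,v)=\psi(v+ub_i)\psi(v-ub_{i+1}),$$

$$\mathcal E(u,v)=\Omega(u)\{X(u,v)\Pi(u,v)-X(-u,v)\Pi(-u,v)\}.$$

Since $|\Phi(w_\pm)|^2=\Omega(u)\Pi(\pm u,v)$, minimality and Lemma 2 give

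$$|\mathcal E(u,v)|\le8\eta\le C\kappa e^{-L/3}\qquad\text{for real }|u|,|v|\le\sqrt L. \tag{8}$$

*Bounds on $X$.* The function $X$ is the characteristic function of a symmetric vector $(Y_1,Y_2)$ with $|Y_l|\le C\delta_0$, so it extends to an entire function. Each $Y_l$ is a signed sum of four terms. Each term is obtained by applying $A(B)$ or $A_a(B)$ to $g$ or to $A_a(B)^{-1}\Delta'$, and evaluating at a uniformly random time.

Each of these filtered sequences is the sum of an $s$-sparse sequence and a sequence of $\ell_1$ norm at most $Chs\delta_0$. As $hL\le1$,

$$E\min(1,L|Y_l|/\delta_0)\le C\kappa,\qquad E|Y_l|\le C\kappa\delta_0.$$

We now use $|e^{\mathrm iz}-1|\le\min(2,|z|)e^{|\operatorname{Im}z|}$ and $X(u,0)=X(-u,0)$. For complex $|u|,|v|\le L/\delta_0$,

$$|X(u,v)-1|\le C\kappa\,e^{C\delta_0(|\operatorname{Im}u|+|\operatorname{Im}v|)}. \tag{9}$$

If in addition $v$ is real,

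$$|X(u,v)-X(-u,v)|\le C\kappa\min(1,\delta_0|v|)\,e^{C\delta_0|\operatorname{Im}u|}. \tag{10}$$

*Case 1: $\psi$ has a zero in $|z|\le R$.* On $|u|,|v|\le12R$ we have $|\Pi(u,v)-\Pi(-u,v)|\le Che^{CR^2}$. Together with (9), $h\le2\kappa$ and $\delta_0\le\sqrt L$, this gives $|\mathcal E|\le C\kappa e^{Cc_4L}$ there.

Starting from (8), apply the last assertion of Lemma 4 in $u$ and then in $v$. This gives $|\mathcal E|\le C\kappa e^{-L/27+Cc_4L}$ for complex $|u|,|v|\le2R$. By Cauchy's estimate, the same bound holds for $\partial_u\mathcal E(0,v)$.

Since $\kappa\le T^{-\zeta}\le Ce^{-\zeta L}$, (9) gives $|X(0,v)-1|\le1/2$ on $|v|\le2R$ when $c_4$ is small. Direct differentiation gives

$$\frac{\partial_u\mathcal E(0,v)}{2X(0,v)\psi(v)^2}=\frac{\partial_uX(0,v)}{X(0,v)}+(b_i-b_{i+1})\frac{\psi'(v)}{\psi(v)}.$$

Integrate over the circle $|v|=R'$ supplied by (F3). The first term on the right is analytic inside the circle. The integral of $\psi'/\psi$ is $2\pi\mathrm i$ times a positive integer. Therefore, for small $c_4$,

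$$ch\le CR\,\kappa\,e^{-L/27+Cc_4L}\le C\kappa e^{-L/30}.$$

This suffices, because $r_L(\delta_0)\ge e^{-L/50}/(2L^2)$.

*Case 2: $\psi$ has no zero in $|z|\le R$.* The series of $\log\psi$ starts with $-\sigma^2z^2$. By (F3), we can fix $v=cR$ so that

$$|\psi'(z)/\psi(z)+2\sigma^2z|\le\sigma^2|z|\qquad(|z|\le2v). \tag{11}$$

For large $m_0$ we have $v\ge1$. Put $\omega=\kappa\min(1,\delta_0v)$, so that $\omega\ge\kappa e^{-L/100}$. Define

$$f(u)=\frac{\mathcal E(u,v)}{\Omega(u)\Pi(-u,v)}=X(u,v)e^{W(u)}-X(-u,v),$$

where

$$W(u)=\int_{v+ub_{i+1}}^{v+ub_i}\frac{\psi'}{\psi}+\int_{v-ub_i}^{v-ub_{i+1}}\frac{\psi'}{\psi}.$$

On the disc $h|u|\le cv$, the functions $W$ and $f$ are analytic, and $|W(u)|\le Chv|u|$. For real $u$ in this disc, (11) shows that the two integrals have the same sign and that $|W(u)|\ge chv|u|$.

Let $u_0=v/\max_j|b_j|$, which is of order $\sqrt L$. On $[-u_0,u_0]$, (11) gives $\Omega(u)\Pi(-u,v)\ge e^{-CR^2}$. By (8), for small $c_4$,

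$$|f|\le C\omega e^{-L/5}\quad\text{on }[-u_0,u_0]. \tag{12}$$

Let $u_*=c_5m/\delta_0$. Suppose, for a contradiction, that $hvu_*>\Gamma\omega$, and define $u_1<u_*$ by $hvu_1=\Gamma\omega$. For fixed $\Gamma$ and large $T$, the disc $|u|\le6u_1$ lies in the disc above, and $|W|\le1$ on it. For small $c_5$ we also have $6u_*\le L/\delta_0$. Write

$$f(u)=X(u,v)(e^{W(u)}-1)+\{X(u,v)-X(-u,v)\}.$$

By (9) and (10), for a sufficiently large constant $\Gamma$,

$$|f(u_1)|\ge c\Gamma\omega-C\omega\ge\omega,\qquad\sup_{|u|\le6u_1}|f|\le C\Gamma\omega\,e^{Cc_5m}.$$

If $u_1\le u_0$, this contradicts (12). Otherwise apply Lemma 4 with $j=\lfloor(m-1)/10\rfloor$. For small $c_5$,

$$3u_1/u_0\le Cc_5\sqrt L/\delta_0\le eL/\delta_0^2,$$

so $(3u_1/u_0)^j\le e^{L/10}$ by (5). We obtain

$$1\le Ce^{-L/10}+C\Gamma2^{-j}e^{Cc_5m}.$$

This is false when $c_5$ is small and $m_0$ is large. Hence

$$h\le\frac{\Gamma\omega}{vu_*}\le C\kappa\,\frac{\delta_0\min(\delta_0,L^{-1/2})}{m}=C\kappa\,r_L(\delta_0).\qquad∎$$

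#### Proofs of the lemmas

*Proof of Lemma 1.* The upper bounds follow from $G-1=(A_a-A)/A$ and $1/G-1=(A-A_a)/A_a$.

For the lower bound, let $Q=(1-z)^2(A_a-A)/A$. Then $[Q]_0=0$, and $b_{j+1}-b_j=[Q]_{j+1}$ for $j\ge2$. Suppose $[Q]_3=\dots=[Q]_{p+2}=0$. Since $AQ$ has degree at most $p+2$, we have $[Q]_j=\sum_l\alpha_l[Q]_{j-l}$ for $j\ge p+3$. So $Q$ is a polynomial of degree at most two. It vanishes at $0$, and it has a double zero at $1$ because $A(1)\ne0$. Hence $Q=0$ and $a=\alpha$.

The linear map $a-\alpha\mapsto([Q]_3,\dots,[Q]_{p+2})$ is therefore injective. It is continuous in $\alpha$, and compactness of $\mathcal A$ gives the uniform bound. ∎

*Proof of Lemma 2.* Constants here may depend on $k$. For $t\ge2$, the sequence $y_t-g_t-Z_t$ solves the homogeneous autoregressive recursion, and its initial values have bounded first moments. So $E|y_t-g_t-Z_t|\le C\rho_1^t$. Outside an event of probability $e^{-cT}$, the difference is at most $e^{-cT}$ for all $t\ge T/4$. We may therefore take $y_t=g_t+Z_t$, in which case $E\hat F=M\Phi$.

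Let $I_1$ be the set of $t\in(T/2,T]$ with $\max_{0\le j\le k+p}|g_{t-j}|>1$, and let $I_2$ be the remaining times in that range. Since $\delta_0\le T^K$, every time in $I_1$ falls within $C\log T$ steps after a change. So $|I_1|\le Cs\log T$. Split $\hat F-E\hat F=S_1+S_2$ accordingly.

For fixed $w$, $S_1(w)$ is Lipschitz in $\varepsilon_j$ with constant $CR_0T^{-1}\sum_{t\in I_1,t\ge j}\rho_1^{t-j}$. The squares of these constants sum to at most $CR_0^2|I_1|/T^2$. The Lipschitz constant of $S_1$ in $w$ has mean at most $CT^K$. Apply (F1) on a net of mesh $T^{-K-1}$, which has at most $T^C$ points. This gives

$$E\sup_{\mathcal W}|S_1|\le CR_0\sqrt\kappa\,(\log T)\,T^{-1/2}+C/T\le CL^2T^{-1/2}.$$

The last step holds because either $\kappa\le T^{-1/4}$ or $L\ge c\log T$.

For $S_2$, iterate the one-dimensional inequality $\sup|f|\le\int|f|+\int|f'|$ on $[-R_0,R_0]$ to get

$$\sup_{\mathcal W}|S_2|\le\sum_{\mathcal J\subset\{0,\dots,k+p\}}\int_{\mathcal W}|\partial_{\mathcal J}S_2|.$$

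Here $\partial_{\mathcal J}$ differentiates once in each coefficient indexed by $\mathcal J$. For $t\in I_2$, all moments of $y_t,\dots,y_{t-k-p}$ are bounded. By Hölder's inequality, resampling $\varepsilon_j$ with $j\le t$ changes $\partial_{\mathcal J}e^{\mathrm iw(B)y_t}$ by at most $CR_0\rho_1^{t-j}$ in $L^2$. The Efron–Stein inequality gives $E|\partial_{\mathcal J}S_2|^2\le CR_0^2/T$. Hence $E\sup|S_2|\le CL^CT^{-1/2}$.

Finally apply (F1) to $\sup_{\mathcal W}|\hat F-E\hat F|$, whose squared Lipschitz constants sum to at most $CR_0^2/T$. With probability at least $1-\gamma e^{-L}/4$, the supremum is at most

$$CL^Cn^{-1/2}=CL^Ce^{-L/2}\xi\le C\xi e^{-L/3}.\qquad∎$$

*Proof of Lemma 3.* If $[w']_{\le k}=[qA_a]_{\le k}$, then $(1-z)w'/A$ and $(1-z)qG$ agree up to degree $k$. Since $|M|\le1$ and $|\phi|\le1$,

$$|\hat F(w')|\le e^{-\Sigma(q)}+\eta.$$

One such polynomial is $w'=[qG]_{\le k}A$. It lies in $\mathcal W$ because $\|A\|_1,\|A_a\|_1\le2^p$ and $\|1/A\|_1\le(1-\rho)^{-p}$. For this choice, $w'(B)g_t=[qG]_{\le k}(B)\Delta_t$ is non-zero for at most $(k+1)s$ times. So $|M(w')|\ge1-4(k+1)\kappa$. The only coefficient of $(1-z)w'/A$ beyond degree $k$ is $-[qG]_k$. Therefore

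$$|\hat F(w')|\ge\{1-4(k+1)\kappa\}\,e^{-\Sigma(q)-\ell([qG]_k)}-\eta.$$

The map $x\mapsto-\log\max(e^{-L/4},x)$ is non-increasing and $e^{L/4}$-Lipschitz. Since $\eta e^{L/4}\le C_k\xi$ and $\kappa\le\xi$, the lemma follows. ∎

*Proof of Lemma 4.* Let $Q$ be the Taylor polynomial of $f$ of degree $j$. For $|u|\le u_1$, Cauchy's estimate gives $|f(u)-Q(u)|\le\frac65\eta_1\{|u|/(6u_1)\}^{j+1}$. By (F2), on the same disc,

$$|Q|\le(3u_1/u_0)^j\Big[\eta_0+\tfrac65\eta_1\{u_0/(6u_1)\}^{j+1}\Big]\le(3u_1/u_0)^j\eta_0+\tfrac15\,2^{-j}\eta_1.$$

Adding the remainder proves the first assertion. The second is trivial if $\eta_0\ge\eta_1$. Otherwise take $j=\lfloor\log_6(\eta_1/\eta_0)\rfloor$. ∎

### B.2 Proof of Theorem 2

Take zero history, and compare $\alpha=0$ with $\alpha=(h,0,\dots,0)$. With zero background and standard Gaussian noise, the Kullback–Leibler divergence is at most $Th^2/2$. Taking $h=cn^{-1/2}$ in (F5) gives the first term.

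For the second term, put

$$N_0=\lceil2\log T/\log(eT/s)\rceil,\qquad\delta=\min\{\delta_0/(3N_0),\sqrt{\log T}\}.$$

Then $r_{\log T}(\delta)\asymp r_{\log T}(\delta_*)$. If $\delta<T^{-1/2}$, the first term dominates and there is nothing more to prove. Otherwise let $h=c_6\kappa\,r_{\log T}(\delta)$, with $c_6$ small enough that $h\le\min(\rho,1/2)$.

*Step 1: two close mixtures.* Let $\varepsilon_1,\dots,\varepsilon_T$ be independent with law $P_*$. Let $\mathbf e_1,\dots,\mathbf e_T$ be the coordinate vectors, and put $\mathbf v_{ij}=\sum_{l=i}^{j-1}h^{l-i}\mathbf e_l$ for $i<j$. For each pair $i<j\le T$, independently draw $V^\pm$ from Proposition 4 with $\tau=h^{j-i}$, and put $\mathbf w^\pm_{ij}=V_1^\pm\mathbf v_{ij}+V_2^\pm\mathbf e_j$. Define

$$x^+=\sum_i\varepsilon_i\mathbf e_i+\sum_{i<j}\mathbf w^+_{ij},\qquad x^-=\sum_i\varepsilon_i\mathbf v_{i,T+1}+\sum_{i<j}\mathbf w^-_{ij}.$$

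The vector $x^+$ follows (1) with $\alpha=0$ and background $\sum\mathbf w^+_{ij}$. The vector $x^-$ follows (1) with $\alpha=(h,0,\dots,0)$ and background $(1-hB)\sum\mathbf w^-_{ij}$. Both backgrounds are independent of the noise.

Pass from $x^+$ to $x^-$ by going through the pairs $(i,j)$ in lexicographic order. At the pair $(i,j)$, replace

$$\varepsilon_i\mathbf v_{ij}+\varepsilon_j\mathbf e_j+\mathbf w^+_{ij}\qquad\text{by}\qquad\varepsilon_i\mathbf v_{ij}+(\varepsilon_j+h^{j-i}\varepsilon_i)\mathbf e_j+\mathbf w^-_{ij}.$$

At that stage $\varepsilon_i$ and $\varepsilon_j$ occur in no other term. By Proposition 4, each replacement changes the law by at most $T^{-3}$. The laws of $x^+$ and $x^-$ are thus within $1/T$ in total variation.

*Step 2: the noise belongs to $\mathcal P$ after truncation.* The law $P_*$ is symmetric, with variance one and bounded fourth moment. For $0\le x\le3\sqrt{\log T}$, Bernstein's tail inequality gives

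$$P_*(|\varepsilon|>x)\le2\exp\{-x^2/(2+2\delta_1x/3)\}\le2e^{-3x^2/8}.$$

Let $P$ be $P_*$ conditioned on $|\varepsilon|\le3\sqrt{\log T}$. It has mean zero and variance $1-o(1)$. Integrating the tail bound gives $E_Pe^{\varepsilon^2/9}\le1+16/19+o(1)<2$, so $P\in\mathcal P$. Replacing $P_*$ by $P$ changes each mixture by at most $2T^{1-27/8}$ in total variation.

*Step 3: the backgrounds belong to the class.* Each Poisson jump in $\mathbf w^\pm_{ij}$ adds a vector supported on $[i,j]$ with entries at most $\delta$ in modulus. It creates at most $j-i+3$ changes in the background. The expected number of these jumps is at most $Cc_6\kappa2^{-(j-i)}$. The expected number of changes is therefore at most $Cc_6s$. For small $c_6$, there are at most $s$ changes with probability at least $0.99$.

The number of jumps covering a given time is Poisson, with mean at most $Cc_6\kappa\le\kappa/100$. So $f_1=0$ with probability at least $0.99$. The probability that some time is covered more than $N_0$ times is at most $T(\kappa/e)^{N_0}\le1/T$. Outside that event, $|\Delta_t|\le2(1+h)N_0\delta\le\delta_0$. Each background thus satisfies the constraints with probability at least $0.9$.

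*Step 4: conclusion.* By (F5), under one of the two mixtures the error is at least $h/2$ with probability at least $1/2-o(1)$. Discard the backgrounds outside the class. For some remaining background, the error is at least $h/2$ with probability greater than $1/3>\gamma$. In both of our comparisons the two hypotheses have the same noise law. ∎

#### Proof of Proposition 4

Write $\mathbf d_x$ for the point mass at $x$ and $\|\cdot\|$ for the total mass of the absolute value of a signed measure. Let $d=\lceil400\,m_{\log T}(\delta)\rceil$. Then

$$2d\le\Lambda,\qquad6000\log T\le\Lambda\le CT.$$

By (F2) and the Hahn–Banach and Riesz theorems, there is a signed measure $\varsigma$ on $[-\delta/2,\delta/2]$ with $\|\varsigma\|\le2d/\delta$ such that $\int Q\,d\varsigma=Q'(0)$ whenever $\deg Q\le d$. For $|t|\le\delta/2$ put

$$\varsigma_t=\int_0^t\varsigma*\mathbf d_y\,dy,\qquad\mathcal D_t=\mathbf d_t-\mathbf d_0-\varsigma_t.$$

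Both measures are supported on $[-\delta,\delta]$. We have $\|\varsigma_t\|\le2d|t|/\delta$ and $\|\mathcal D_t\|\le d+2$, and $\mathcal D_t$ annihilates polynomials of degree at most $d$.

*Step 1: convolution with $P_*$ nearly removes $\mathcal D_t$.* Except with probability $e^{-\Lambda/8}$, a variable with law $P_*$ has at least $\Lambda/2$ jumps. Condition on such a number of jumps, and form $d$ disjoint groups of $\lfloor\Lambda/(2d)\rfloor$ jumps each.

Each group sum has a log-concave density with variance at least $1/(4d)$. By (F4) and unimodality, the distributional derivative of that density has norm at most $4\sqrt d$. The $d$th derivative of the conditional density of the whole sum therefore has norm at most $(4\sqrt d)^d$. Taylor's formula with integral remainder and $d!\ge(d/e)^d$ give

$$\|\mathcal D_t*P_*\|\le(d+2)\big\{(4e\delta/\sqrt d)^d+e^{-\Lambda/8}\big\}.$$

Put $y=(\log T)/\delta^2\ge1$. Then $d/\delta^2\ge400y/\log(ey)\ge200\sqrt y$. Hence $(4e\delta/\sqrt d)^d\le(ey)^{-d/4}\le T^{-100}$, and

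$$\Lambda\sup_{|t|\le\delta/2}\|\mathcal D_t*P_*\|\le T^{-3}. \tag{13}$$

*Step 2: the shifts.* Let $Y$ be uniform on $[-\delta_1,\delta_1]$, and define measures on $\mathbb R^2$ by

$$\nu_\tau=\Lambda\,E(\mathbf d_Y\otimes\mathbf d_{\tau Y}),\qquad\Xi=\Lambda\,E(\mathbf d_Y\otimes\varsigma_{\tau Y}).$$

Write $\mathrm{CP}(\nu)$ for the compound Poisson law with jump measure $\nu$. Then $(\varepsilon,\tau\varepsilon)\sim\mathrm{CP}(\nu_\tau)$. The signed measure $\Xi$ has total mass zero and is supported on $[-\delta,\delta]^2$. Moreover,

$$\|\Xi\|\le\frac{3d\tau}{\delta\delta_1}\le\frac{C\tau}{r_{\log T}(\delta)}.$$

Let $\Xi_+$ and $\Xi_-$ be its positive and negative parts, and take $V^\pm\sim\mathrm{CP}(\Xi_\pm)$.

The two laws in the proposition are $\mathrm{CP}(\nu^\pm)*(\mathbf d_0\otimes P_*)$, where $\nu^+=\nu_0+\Xi_+$ and $\nu^-=\nu_\tau+\Xi_-$. These two jump measures have equal mass. Differentiating along the segment between them gives

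$$\mathrm{CP}(\nu^-)-\mathrm{CP}(\nu^+)=\int_0^1\mathrm{CP}\{u\nu^-+(1-u)\nu^+\}*(\nu^--\nu^+)\,du.$$

Here $\nu^--\nu^+=\Lambda E(\mathbf d_Y\otimes\mathcal D_{\tau Y})$. Convolve with $\mathbf d_0\otimes P_*$ and apply (13). ∎

### B.3 Proof of Theorem 3

*Upper bound.* We have

$$A_{\hat\alpha}(B)x_t=f_t+\varepsilon_t+\sum_j(\alpha_j-\hat\alpha_j)x_{t-j}.$$

For $t\le J$, $|f_t-\mu|\le d_J$ and $|Ex_{t-j}|\le C(1+d_J)$. By (F1), with probability $1-\gamma/2$ the averages over $t\le J$ of $\varepsilon_t$ and of each $x_{t-j}-Ex_{t-j}$ are at most $C\sqrt{\lambda/J}$ in modulus. Since $\mathcal A$ is bounded,

$$|\hat\mu-\mu|\le C(d_J+\|\hat\alpha-\alpha\|_2).$$

Also $|\hat\mu-\mu|\le2K$. The choice $J=T$ gives $d_J=s\delta_0+n^{-1/2}$. If $\lambda\delta_0\le1$, the choice $J=\min\{T,\lceil(\lambda/\delta_0^2)^{1/3}\rceil\}$ gives $d_J\le3(\lambda\delta_0)^{1/3}+n^{-1/2}$. Now (6) follows from Theorem 1, $\|\Delta\|_2\le\sqrt s\,\delta_0$ and

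$$\kappa\min(\delta_0^2,1)\le\min\{s\delta_0,(\lambda\delta_0)^{1/3},1\}.$$

*Lower bound.* Let $\delta_0\le1$. It suffices to treat the three terms of (6) separately. Theorem 2 gives the first. For the other two, take $\alpha=0$ and standard Gaussian noise.

For the second term, let $J=\lfloor\min\{s,(\lambda/\delta_0^2)^{1/3},1/\delta_0\}\rfloor\ge1$. Compare $f=0$ with $f_t=\delta_0(J+1-t)_+/2$. Both backgrounds are admissible, and the divergence is at most $\delta_0^2J^3/8\le\lambda/8$. The two values of $\mu$ differ by

$$\delta_0J/2\ge\min\{s\delta_0,(\lambda\delta_0)^{1/3},1\}/4,$$

so (F5) gives the claim. When $s=1$, this also covers the third term.

For $s\ge2$, let $f_{2j}=\pm\delta_0/3$ with independent uniform signs for $j\le\lfloor s/2\rfloor$, and let $f_t=0$ elsewhere. Any estimator gets the sign of each $\Delta_{2j}$ wrong with probability at least $\mathrm{pr}\{N(0,1)>1/3\}>1/3$. So with probability at least $1/5>\gamma$, at least one sixth of these signs are wrong. On that event the error is at least $c\sqrt s\,\delta_0$. ∎
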